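# Shaping Advice in Reinforcement Learning: An Elementary Proof of the Gradient Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaping advice supplements the reward of a reinforcement learning agent with a difference of potentials. The main theorem of Xiao, Ramasubramanian, and Poovendran concerns actor-critic agents trained with such advice. It bounds the policy gradient of the original game, at a limit point of training, by the error of the critic in the shaped game. Their proof uses two-time-scale stochastic approximation, the Kushner–Clark lemma, and separate convergence theorems for the critic and the actor. We give a self-contained proof from one variance estimate and one telescoping sum. It treats look-ahead and look-back advice together, needs no separation of time scales, and reduces the bound by more than a factor of two. Three one-state examples show which qualifications the statement needs, and that the new constant is attained.

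**Index Terms:** shaping advice, actor-critic, policy gradient, multi-agent reinforcement learning.

## I. Introduction

An agent in reinforcement learning (RL) improves its behavior using the rewards that it collects. When rewards are rare, a designer can supply an extra signal that reflects knowledge of the task. One then needs a guarantee that agents trained on the modified reward still pursue the original objective.

The authors of [1] gave such a guarantee for *Shaping Advice in Multi-agent RL (SAM)*, an actor-critic algorithm, and for its single-agent version *SAS*. Their main result [1, Theorem V.6] states that a limit point $\theta^*$ of SAM satisfies

$$|\nabla_{\theta_i}J_i(\theta^*)|\le C_i(\theta^*)\,\mathcal E_i(\theta^*). \tag{1}$$

Here $J_i$ is the objective of agent $i$ without advice. The quantity $C_i$ bounds the root mean square of the score of its policy. The quantity $\mathcal E_i$ bounds $1+\gamma$ times the root mean square error of its critic, where $\gamma$ is the discount factor.

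The proof in [1] studies the training dynamics through two ordinary differential equations (ODEs). Much less is needed for (1). Parameters cannot settle at a point where their mean update is nonzero, because the learning rates have an infinite sum. Moreover, the mean actor update differs from the original policy gradient by a single term, which contains the error of the critic at the next step. Our contributions are as follows:

- We prove (1) from these two observations. The proof uses no ODE approximation, stability analysis, two-time-scale theorem, or martingale convergence theorem, and no lemma of [1].
- We gain a factor $\gamma/(1+\gamma)$ in (1) and remove the requirement that the critic learn faster than the actor.
- We cover both forms of advice in one calculation. The calculation in [1] is for look-ahead advice.

The term *limit point* has two meanings in [1]. It denotes an equilibrium of the actor ODE in the proof of Theorem V.6, and the limit of the iterates in Corollary V.7. We prove the bound for both. The proof in [1] also sets the unprojected mean actor update to zero, which presumes that the projection is inactive. We make this explicit by taking $\theta_i^*$ inside the constraint set. On the boundary (1) is false, and we prove the appropriate replacement. We do not claim that every run converges, since that too is false under the assumptions of [1].

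Section II discusses earlier work, and Section III fixes notation. Section IV contains the proof. Section V gives the examples, and Section VI concludes.

## II. Related Work

Potential-based shaping, and the telescoping of shaped returns that we use, are due to the authors of [4]. Look-ahead and look-back advice were introduced in [5]. The interpretation of a temporal-difference (TD) error as a shaped reward appears in [6]. The authors of [7] showed that state potentials leave the expected Monte Carlo policy gradient unchanged. The cancellation of baselines in a policy gradient goes back to [8].

The closest work is [1], together with its earlier single-agent and multi-agent versions [2], [3]. These contain the only proofs of the bound that we know of, and all three use two time scales. We retain their last step, which subtracts the mean update from the gradient and applies the Cauchy–Schwarz inequality. Without advice, the gradient at limit points of actor-critic methods was related to the error of the critic in [9], [10].

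The principle that a stochastic approximation can converge only to a zero of its mean field is classical [11]. It is usually developed within the ODE method [12], [13], which has recently been applied to two time scales with Markov noise in [14]. In comparison, we prove the case that we need directly. We borrow the device of conditioning several steps in the past from [15], and the comparison with a frozen policy from [16], [17]. Those papers seek convergence rates. To identify a limit, a fixed lag and a variance bound suffice.

Cycling of gradient learning in games was studied in [18], [19]. Our second example adapts this known phenomenon to SAM.

## III. Background

### A. Stochastic Games and Policy Gradients

Let $\mathcal G$ be a stochastic game with $n$ agents and discount factor $\gamma\in(0,1)$. As in the analysis of [1], the state set $S$ is finite and the horizon is infinite. Action sets may be discrete or continuous.

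In state $s_t$, agent $i$ observes $o^i_t=o^i(s_t)$. It draws $a_t^i$ from a positive density $\pi_{\theta_i}(\cdot\mid o^i_t)$, independently of the other agents. The state and the joint action $a_t$ determine the rewards $R^i(s_t,a_t)$ and the law of $s_{t+1}$. We write $\mathcal H_t$ for the history just before $a_t$ is drawn, and $|\cdot|$ for the Euclidean norm.

Fix an agent $i$. Its reward, return, and score are

$$r_t=R^i(s_t,a_t),\qquad G_t=\sum_{k\ge0}\gamma^kr_{t+k},\qquad \psi_t=\nabla_{\theta_i}\log\pi_{\theta_i}(a_t^i\mid o_t^i).$$

For fixed $\theta=(\theta_1,\dots,\theta_n)$, let $P_\theta$ be the state transition matrix and $\mu_\theta$ its stationary law. Let $\mathbb E_\theta$ denote expectation along the stationary trajectory, and put $\|X\|_\theta=(\mathbb E_\theta|X|^2)^{1/2}$. The policy gradient in (1) is, as in [1],

$$\nabla_{\theta_i}J_i(\theta)=\mathbb E_\theta[\psi_tQ_i^{\theta}(s_t,a_t)]=\mathbb E_\theta[\psi_tG_t], \tag{2}$$

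where $Q_i^\theta(s_t,a_t)=\mathbb E_\theta[G_t\mid s_t,a_t]$. Remark IV.8 treats the other common weighting of states in (2).

### B. Reward Shaping

Let $\phi_i$ be the potential of agent $i$, and write $\phi_t=\phi_i(s_t,a_t)$. Both forms of advice can be written as

$$F_t=\gamma p_{t+1}-p_t,\qquad p_t=\begin{cases}\phi_t&\text{(look-ahead)},\\ \gamma^{-1}\phi_{t-1}&\text{(look-back)}.\end{cases} \tag{3}$$

The shaped game $\mathcal G'$ pays $r_t+F_t$. Its return and value are

$$G'_t=\sum_{k\ge0}\gamma^k(r_{t+k}+F_{t+k}),\qquad V'_t=\mathbb E_\theta[G'_t\mid\mathcal H_t].$$

With look-ahead advice, $V'_t$ depends only on $s_t$, and it is the value $V_i^{\pi_\theta}(s_t)$ of [1, Theorem V.6]. With look-back advice, the shaped reward depends on $(s_{t-1},a_{t-1})$, and so does $V'_t$.

## IV. Shaping Advice in Multi-Agent RL

This section recalls the updates of SAM, identifies their possible limits, and proves the bound.

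### A. Actor and Critic Updates

Agent $i$ maintains a centralized critic $V_{\omega_i}$, whose TD error is

$$\delta_t=r_t+F_t+\gamma V_{\omega_i}(s_{t+1})-V_{\omega_i}(s_t).$$

Set $\tilde\delta_t=\delta_t+\phi_t$ for look-ahead advice, and $\tilde\delta_t=\delta_t$ for look-back advice. At step $t$, each agent performs

$$\omega_i\leftarrow\omega_i+\alpha_t^\omega\,\delta_t\nabla_{\omega_i}V_{\omega_i}(s_t),\qquad \theta_i\leftarrow\Gamma_i\big(\theta_i+\alpha^\theta_t\,\tilde\delta_t\psi_t\big). \tag{4}$$

Here $\Gamma_i$ is a nearest-point projection onto a compact set $\Theta_i$ that contains the initial parameter, and a run starts with $\phi_{-1}=0$. The next action required by look-ahead advice is sampled from the current policy. The action executed at the next step is drawn after the update. The critic step is printed with a minus sign in [1]; the proofs in this section hold for either sign.

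### B. Analysis

**Assumption IV.1.** For every agent:

1. The rewards and potentials are bounded.
2. Each $P_\theta$ is irreducible and aperiodic.
3. The critic is $V_{\omega_i}=\Phi_i\omega_i$, where $\Phi_i$ has full column rank.
4. The TD errors along the run are bounded by a constant. On a neighborhood of $\Theta_i$, the score is bounded and Lipschitz in $\theta_i$, uniformly over states and actions.
5. Both learning rates are deterministic and positive, and satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

These conditions come from [1, Assumption V.1], with the boundedness of the advice made explicit. We do not need the further conditions there that $\alpha_t^\theta/\alpha_t^\omega\to0$ and that $\Theta_i$ contain a stationary point.

Since the score is bounded, the densities at nearby parameters $\theta_i,\theta_i'$ have ratio $\exp(O(|\theta_i-\theta_i'|))$. Policies are therefore continuous in total variation. We may also differentiate $\int\pi_{\theta_i}=1$ under the integral, which gives

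$$\mathbb E_\theta[\psi_t\mid\mathcal H_t]=0. \tag{5}$$

The *critic equilibrium* $\omega_i(\theta)$ is the solution of the square linear system $\mathbb E_\theta[\delta_t\nabla_{\omega_i}V_{\omega_i}(s_t)]=0$. This system is nonsingular. Indeed, if $w$ solves the homogeneous system and $v=\Phi_iw$, then

$$\|v(s_t)\|_\theta^2=\gamma\,\mathbb E_\theta[v(s_t)v(s_{t+1})]\le\gamma\|v(s_t)\|_\theta^2,$$

so $v=0$ and $w=0$. With the critic set to $\omega_i(\theta)$, the *mean actor update* is

$$h_i(\theta)=\mathbb E_\theta[\tilde\delta_t\psi_t].$$

Let $x_t$ collect all actor and critic parameters at step $t$. Let $z_t$ collect the states and actions, from times $t-1$, $t$, and $t+1$, that this step uses.

**Lemma IV.2.** *Let $y(x,z)$ be real-valued, bounded in $z$ for each $x$, and continuous in $x$ uniformly in $z$. Suppose that $y_t=y(x_t,z_t)$ satisfies $|y_t|\le K$ for a constant $K$, and let $\alpha_t$ be either learning rate. Then, almost surely, if $x_t$ converges to a point $x^*=(\theta^*,\omega^*)$ at which $c:=\mathbb E_{\theta^*}[y(x^*,z_t)]>0$, the partial sums of $\sum_t\alpha_ty_t$ are unbounded above.*

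*Proof.* For a lag $m\ge1$ and $t\ge m$, put $u_t=\mathbb E[y_t\mid\mathcal H_{t-m}]$. The difference $y_t-u_t$ is bounded by $2K$, is known at time $t+1$, and has mean zero given $\mathcal H_{t-m}$. Differences more than $m$ steps apart are thus uncorrelated. Hence, for every $T$,

$$\mathbb E\Big(\sum_{t=m}^T\alpha_t(y_t-u_t)\Big)^2\le4K^2(2m+1)\sum_{t\ge0}\alpha_t^2.$$

By Fatou's lemma, almost surely and for every $m$, the sums $\sum_{t=m}^T\alpha_t(y_t-u_t)$ have a bounded subsequence. Fix such a run with $x_t\to x^*$ and $c>0$. It suffices to find an $m$ for which $\sum_t\alpha_tu_t=+\infty$.

Let $f_m(s)$ be the mean of $y(x^*,z_m)$ when the fixed policy $\theta^*$ is followed from $s_0=s$. By irreducibility and aperiodicity, $f_m=P_{\theta^*}^{m-1}f_1\to c$. Choose $m$ with $\min_sf_m(s)>c/2$.

The number $u_t$ is the average of $y_t$ over continuations of the run from time $t-m$. On all these continuations, $x_{t-m},\dots,x_t$ lie uniformly within $o(1)$ of $x^*$ as $t\to\infty$. This holds because $x_{t-m}\to x^*$ and update $k$ has size $O(\alpha_k^\theta+\alpha_k^\omega)$, whatever is sampled. Replacing these parameters by $x^*$ changes $y_t$ by $o(1)$. It also changes the law of each of the at most $2m+2$ joint action draws by $o(1)$ in total variation. Therefore

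$$u_t=f_m(s_{t-m})+o(1)>c/2$$

for all large $t$. Since $\sum_t\alpha_t=\infty$, the claim follows. ∎

The lemma handles the critic and the actor at once.

**Theorem IV.3.** *Almost surely, if $x_t\to(\theta^*,\omega^*)$, then $\omega_i^*=\omega_i(\theta^*)$. If, in addition, $\theta_i^*$ is interior to $\Theta_i$, then $h_i(\theta^*)=0$.*

*Proof.* The increments of a convergent sequence have bounded partial sums. Apply Lemma IV.2 to each coordinate of $\delta_t\nabla_{\omega_i}V_{\omega_i}(s_t)$ and to its negative. The stationary mean at the limit must be zero, so $\omega_i^*=\omega_i(\theta^*)$. If $\theta_i^*$ is interior, the projection in (4) is eventually inactive, and the same argument applies to $\tilde\delta_t\psi_t$. ∎

**Definition IV.4.** We call $\theta^*$ a *limit point of SAM* in either of the following cases:

- (a) It is an equilibrium, stable or not, of the actor ODE of [1],
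$$\dot\theta_i=\lim_{\epsilon\downarrow0}\frac{\Gamma_i(\theta_i+\epsilon h_i(\theta))-\theta_i}{\epsilon},\qquad i=1,\dots,n.$$
- (b) We have $x_t\to(\theta^*,\omega^*)$ on a run outside the null set of Theorem IV.3.

Case (a) includes every accumulation point of a run that approaches a compact set of equilibria, which is the situation considered in [1]. We now prove the main theorem.

**Theorem IV.5.** *For either form of advice, suppose that*

$$(1+\gamma)\,\|V'_t-V_{\omega_i(\theta)}(s_t)\|_\theta\le\mathcal E_i(\theta),\qquad\|\psi_t\|_\theta\le C_i(\theta).$$

*Let $\theta^*$ be a limit point of SAM with $\theta_i^*$ interior to $\Theta_i$. Then, in the original game $\mathcal G$,*

$$|\nabla_{\theta_i}J_i(\theta^*)|\le\frac{\gamma}{1+\gamma}\,C_i(\theta^*)\,\mathcal E_i(\theta^*).$$

*In particular, (1) holds.*

*Proof.* Fix any $\theta$, and write $v=V_{\omega_i(\theta)}$ and $e_t=V'_t-v(s_t)$. The advice (3) telescopes, so $G'_{t+1}=G_{t+1}-p_{t+1}$. Thus

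$$\begin{aligned}G_t&=r_t+\gamma p_{t+1}+\gamma G'_{t+1},\\ \tilde\delta_t&=r_t+\gamma p_{t+1}+\gamma v(s_{t+1})-b_t,\end{aligned}$$

where $b_t=v(s_t)$ for look-ahead advice, and $b_t=v(s_t)+\gamma^{-1}\phi_{t-1}$ for look-back advice. In both cases $b_t$ is known before $a_t$ is drawn, so $\mathbb E_\theta[\psi_tb_t]=0$ by (5).

Subtract the two lines, multiply by $\psi_t$, and take expectations. Conditioning on $\mathcal H_{t+1}$ replaces $G'_{t+1}$ by $V'_{t+1}$, and we obtain

$$\nabla_{\theta_i}J_i(\theta)-h_i(\theta)=\gamma\,\mathbb E_\theta[\psi_te_{t+1}]. \tag{6}$$

The Cauchy–Schwarz inequality and stationarity give

$$|\nabla_{\theta_i}J_i(\theta)-h_i(\theta)|\le\gamma\|\psi_t\|_\theta\|e_t\|_\theta\le\frac{\gamma}{1+\gamma}\,C_i(\theta)\,\mathcal E_i(\theta). \tag{7}$$

Finally, $h_i(\theta^*)=0$. In case (a), this is because $\Gamma_i$ is the identity near $\theta_i^*$. In case (b), it is Theorem IV.3. ∎

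The single-agent result [1, Corollary V.7] follows, with an explicit constant.

**Corollary IV.6.** *Under Assumption IV.1, almost surely, any limit $(\theta^*,\omega^*)$ of SAS satisfies*

$$|\nabla_\theta J(\theta^*)|\le\gamma\,\|\psi_t\|_{\theta^*}\,\|V'_t-V_{\omega^*}(s_t)\|_{\theta^*}.$$

*Proof.* SAS is (4) with $n=1$ and no projection. Compactness has not been used, so we may take $\Theta_1$ to be the whole parameter space in Theorem IV.3 and (7). ∎

**Remark IV.7 (Boundary points).** Suppose that $\Theta_i$ is convex, and let

$$N=\{g:\langle g,q-\theta_i^*\rangle\le0\text{ for all }q\in\Theta_i\}$$

be its normal cone at $\theta_i^*$. At every limit point, the bound of Theorem IV.5 holds for the distance from $\nabla_{\theta_i}J_i(\theta^*)$ to $N$, almost surely in case (b). By (7), we need only check that $h_i(\theta^*)\in N$.

In case (a), put $\xi=\theta_i^*+\epsilon h_i(\theta^*)$. Divide the projection inequality $\langle\xi-\Gamma_i(\xi),q-\Gamma_i(\xi)\rangle\le0$ by $\epsilon$, and let $\epsilon\downarrow0$.

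In case (b), put $y_t=\langle\tilde\delta_t\psi_t,q-\theta_{i,t}\rangle$. Since $\Gamma_i$ is nonexpansive,

$$2\alpha_t^\theta y_t\le|\theta_{i,t}-q|^2-|\theta_{i,t+1}-q|^2+O\big((\alpha_t^\theta)^2\big).$$

The partial sums of $\sum_t\alpha_t^\theta y_t$ are therefore bounded above. Now apply Lemma IV.2 for each $q$ in a countable dense subset of $\Theta_i$.

**Remark IV.8 (Weighting of states).** The proof in [1] uses the same expectation in the policy gradient and in the mean actor update. This is why we took the stationary law in (2). Differentiating the Bellman equation and averaging over $\mu_\theta$ shows that (2) is $1-\gamma$ times the gradient of the expected return, with the initial law held fixed at $\mu_\theta$.

For a prescribed initial law $\rho_0$, the gradient requires discounted weights [20]. That is, $\mathbb E_\theta[X_t]$ is replaced throughout by $(1-\gamma)\sum_t\gamma^t\mathbb E_{\rho_0,\theta}[X_t]$. Identity (6) still holds, because its derivation did not use stationarity. Shifting the summation index gives $\|e_{t+1}\|_\theta\le\gamma^{-1/2}\|e_t\|_\theta$. Hence (7) holds with $\sqrt\gamma/(1+\gamma)\le1/2$ as its final constant, and (1) follows at interior equilibria under this convention too.

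## V. Examples

This section explains the qualifications in Theorem IV.5. It is not needed for the proof.

Each example has one state, actions $\pm1$, constraint sets $\Theta_i=[-\frac12,\frac12]$, and scalar critics $V_\omega=\omega$ started at zero. For a small $\eta>0$, take

$$\alpha_t^\omega=\frac1{(1-\gamma)(t+1)},\qquad\alpha_t^\theta=\frac{\eta}{(t+2)\log(t+2)}.$$

Then $w_t=(1-\gamma)\omega_t$ is the average of the first $t$ shaped rewards, and $\delta_t=r_t+F_t-w_t$ is bounded. All the conditions of [1, Assumption V.1] hold in the games below. Because there is only one state, $\nabla_{\theta_i}J_i=\nabla_{\theta_i}\mathbb E_\theta[r_t]$ and $\omega_i(\theta)=\mathbb E_\theta[G'_t]$. In particular, we may take $\mathcal E_i=0$ when there is no advice.

### A. A Limit on the Boundary

A single agent plays $a=\pm1$ with probability $(1\pm\theta^2)/2$, and receives $r=a$ and no advice. Then $\nabla J=2\theta$. Since $|w_t|\le1$,

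$$\tilde\delta_t\psi_t=\frac{2\theta_t(1-a_tw_t)}{1+a_t\theta_t^2}\ge0\qquad\text{when }\theta_t>0.$$

A run started at $\theta_0=\frac12$ stays there, and $w_t\to\frac14$ almost surely. At this limit, $\mathcal E=0$ and $\nabla J=1$. Thus (1) can fail on the boundary.

### B. Runs That Do Not Converge

Two agents play $a^i=\pm1$ with probability $(1\pm\theta_i)/2$, and receive $R^1=-R^2=a^1a^2$ and no advice. Let $Y_t$ be the pair of their actor directions $\tilde\delta_t\psi_t$. It is bounded, and its mean given $\mathcal H_t$ is the pair of policy gradients $(\theta_{2,t},-\theta_{1,t})$. This vector is orthogonal to $\theta_t$.

Start at $(\frac14,0)$. For small $\eta$, the projection is inactive until the run leaves the annulus $\frac18<|\theta|<\frac38$. Up to that time,

$$|\theta_{t+1}|^2-|\theta_t|^2=2\alpha_t^\theta\langle\theta_t,Y_t\rangle+(\alpha_t^\theta)^2|Y_t|^2.$$

The first terms on the right are martingale differences with total variance $O(\eta^2)$. The second terms have sum $O(\eta^2)$. By Kolmogorov's maximal inequality, the probability of staying in the annulus forever tends to one as $\eta\to0$.

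On that event, every accumulation point is interior and has a nonzero policy gradient, although $\mathcal E_1=\mathcal E_2=0$. Hence (1) does not extend to arbitrary accumulation points. The closed annulus contains no equilibrium, so the convergence to equilibria asserted in [1, Theorem V.4] can also fail.

### C. Look-Back Advice and Equality

Return to the game of Section V-A, with $\theta_0=\frac14$ and look-back potential $\phi=-a$. For $t\ge1$, the shaped reward is $\gamma^{-1}a_{t-1}$, so $\delta_t$ is known before $a_t$ is drawn. The actor, stopped on leaving $(\frac18,\frac38)$, is therefore a martingale with total variance $O(\eta^2)$. With probability close to one, it never leaves and converges to some $\theta^*\in[\frac18,\frac38]$. The strong law for bounded martingale differences then gives $w_t\to(\theta^*)^2/\gamma$.

The limiting critic equals $\mathbb E_{\theta^*}[G'_t\mid s_t]$ exactly, yet $\nabla J=2\theta^*\ne0$. For look-back advice, the value in the theorem must therefore retain its dependence on the preceding step, as $V'_t$ does. With that value, at $\theta=\theta^*$,

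$$e_t=\frac{a_{t-1}-\theta^2}{\gamma},\qquad\|e_t\|_\theta=\frac{\sqrt{1-\theta^4}}{\gamma},\qquad\|\psi_t\|_\theta=\frac{2\theta}{\sqrt{1-\theta^4}}.$$

Thus $\gamma\|\psi_t\|_\theta\|e_t\|_\theta=2\theta=|\nabla J|$, and the constant in Theorem IV.5 is attained.

## VI. Conclusion

The gradient bound for shaping advice follows from two facts. The mean actor update vanishes at an interior limit of training, and it differs from the original policy gradient by exactly $\gamma\,\mathbb E_\theta[\psi_te_{t+1}]$. Proving these facts directly removes the two-time-scale analysis and gives a smaller constant for both forms of advice. Determining which games make SAM converge is a separate problem, and Section V-B shows that it requires further assumptions.
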